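\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Cl}{\mathscr{C}}
\newcommand{\CA}[1]{C_{\mathbb A}(0,T;L^{#1}(\Cl))}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{\Large\bf Controlled quantum systems in fermion fields:\\ non-uniqueness below $L^2$ and loss of integrability above $L^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract }
In this paper, sharp ranges of exponents are found for two classes of equations driven by fermion Brownian motion. Let $1<p\le2$ and $0\le\theta\le1$. The state equation $dx=u\,dt+f(\re x)\,dW$, $x(0)=0$, is uniquely solvable in $L^p$, for all Lipschitz functions $f$ of growth order $\theta$ and all continuous adapted $L^p$-controls, if and only if $p\ge2\theta$. In particular, one smooth operator Lipschitz function and one control, smooth in $L^p$, give a continuum of solutions for all $1<p<2$ at once. We also consider backward equations with generator $a(t)Yb(t)$, where $a,b$ are adapted and H\"older continuous in operator norm with exponents $\alpha,\beta\in(0,1)$. For $2<q<\infty$, all of them are solvable in $L^q$ if and only if $\alpha+\beta>\frac12-\frac1q$. With merely continuous coefficients, a bounded terminal value can give a solution that lies in no $L^q$ with $q>2$.

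\section{Introduction}

Let $\Lambda$ be the anti-symmetric Fock space over $L^2(\mathbb R^+)$, with vacuum $\Omega$. For a real function $v\in L^2(\mathbb R^+)$, the field $\Psi(v)$ is the sum of the creation and annihilation operators of $v$. The fields are self-adjoint, and
\begin{equation}\label{CAR}
\Psi(v)\Psi(v')+\Psi(v')\Psi(v)=2\langle v,v'\rangle I .
\end{equation}
They generate a von Neumann algebra $\Cl$, on which $m(\cdot)=\langle\Omega,\cdot\,\Omega\rangle$ is a faithful normal tracial state. We write $L^p(\Cl)$ for the associated spaces, with $\|x\|_p=m(|x|^p)^{1/p}$, and $\|\cdot\|_\infty$ for the operator norm. The fields with $v$ supported in $[0,t]$ generate $\Cl_t$, and $W(t)=\Psi(\mathbf 1_{[0,t]})$ is the fermion Brownian motion.

Barnett, Streater and Wilde \cite{BSW1,BSW2} constructed the integral with respect to $W$ and solved Lipschitz quantum stochastic differential equations (QSDEs) in $L^2(\Cl)$. The martingale inequalities of Pisier and Xu \cite{PX} extend the integral to all $1<p<\infty$. Dirksen \cite{Di} and Jing, Wang and Wang \cite{JWW} used them to solve QSDEs for $p>2$. Recently, Jekel, Kemp and Nikitopoulos \cite{JKN} developed a general theory of noncommutative stochastic differential equations. Their existence and uniqueness theorem for deformed Brownian motions \cite[Theorem 1.14]{JKN} includes the fermion case and assumes $2\le p<\infty$.

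P.~Wang and S.~Wang \cite{WW} studied a Pontryagin-type maximum principle for the system
\begin{equation}\label{general}
dx=D(t,x,u)\,dt+F(t,x,u)\,dW+dW\,G(t,x,u).
\end{equation}
Their work rests on two well-posedness results for Lipschitz coefficients. The state equation \eqref{general} is uniquely solvable in $L^p(\Cl)$ for $2\le p<\infty$ \cite[Lemma 3.1]{WW}. Backward equations (BQSDEs) are uniquely solvable in $L^q(\Cl)$ for $1<q\le2$ \cite[Theorem 4.1]{WW}. This raises the following question.

\medskip
\noindent{\bf Problem (R).} How far do these results extend to $p<2$ and to $q>2$?
\medskip

In classical probability neither restriction is needed. A stopping argument gives uniqueness for Lipschitz It\^o equations without any moment assumption, and Lipschitz backward equations are solvable in $L^q$ for all $1<q<\infty$ \cite{BDHPS}. We show that in fermion fields both restrictions are necessary. The examples use only scalar functions and bounded multipliers, so their commutative counterparts are well posed.

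We first consider the system with additive control
\begin{equation}\label{state}
\left\{
\begin{aligned}
dx(t)&=u(t)\,dt+f(\re x(t))\,dW(t),\quad \text{in }(0,T],\\
x(0)&=0,
\end{aligned}
\right.
\end{equation}
where $\re x=(x+x^*)/2$ and $f$ acts by functional calculus. For $0\le\theta\le1$, let $\mathcal F_\theta$ be the class of Lipschitz functions $f:\mathbb R\to\mathbb R$ with $|f(\lambda)|\le C(1+|\lambda|)^\theta$. For $1<p\le2$ we prove that \eqref{state} is uniquely solvable in $L^p(\Cl)$, for all $f\in\mathcal F_\theta$ and all continuous adapted $L^p$-controls, exactly when
\[
p\ge2\theta .
\]
The main work is the example below this threshold (Theorem \ref{main}), which has a continuum of solutions. Its control is bounded at each time and infinitely differentiable in $L^p(\Cl)$. Its function $f$ is smooth and even, and $f'$ is the Fourier transform of an integrable function; compare the conditions in \cite[Section 5]{JWW}. Two of the solutions are limits of bounded solutions with bounded controls (Corollary \ref{spike}). Hence the failure does not depend on how the integral is defined for $p<2$.

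Next we consider the linear BQSDE
\begin{equation}\label{back}
\left\{
\begin{aligned}
dy(t)&=a(t)Y(t)b(t)\,dt+Y(t)\,dW(t),\quad \text{in }[0,T),\\
y(T)&=\xi .
\end{aligned}
\right.
\end{equation}
Let $2<q<\infty$ and $\alpha,\beta\in(0,1)$. We prove that \eqref{back} is solvable in $L^q(\Cl)$, for all $\xi\in L^q(\Cl_T)$ and all adapted $a,b$ that are H\"older continuous in operator norm with exponents $\alpha,\beta$, exactly when
\[
\alpha+\beta>\frac12-\frac1q
\]
(Theorem \ref{backthm}). Under the opposite strict inequality, solvability fails even for bounded $\xi$. The dual exponent governs uniqueness for $dx=axb\,dW$, where we leave the case of equality open (Theorem \ref{linthm}).

The underlying geometric fact is old. In a space without type $2$, a bounded function need not be stochastically integrable; see Rosi\'nski and Suchanecki \cite{RS}. Hyt\"onen and Veraar \cite{HV} showed how smoothness of an operator-valued function compensates for missing type and cotype. A criterion of that kind sees only the exponent $\min(\alpha,\beta)$ of the operator $Y\mapsto aYb$. We reach $\alpha+\beta$ by treating rows and columns separately, as in \cite{JLX}, and telescoping in the manner of Young \cite{Y}. Producing non-uniqueness by amplification on infinitely many scales near the initial time is also a familiar scheme, for instance from Davie's examples for rough differential equations \cite{Da}. To carry it out with a smooth scalar function, we use the following ideas.
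\begin{itemize}
\item A signal of size $r$ on a projection of trace $\tau$ is copied onto $n$ orthogonal projections, each during a time $\ell/n$. The result has size about $r\sqrt{\ell/n}$ on a projection of trace $n\tau$. Its $L^p$-norm has been multiplied by about $\ell^{1/2}n^{1/p-1/2}$.
\item The copying is done by a path of $2\times2$ matrices. Along this path $f$ is a nonzero multiple of the identity for part of the time, while it vanishes identically after a fixed change of one diagonal entry.
\item By \eqref{CAR}, adding a future field to an odd operator changes its square by a scalar. This lets us write the solutions down exactly.
\end{itemize}

Section \ref{pre} collects notation and known facts. Section \ref{forward} treats the state equation \eqref{state}, and Section \ref{linear} treats the linear equations.

\section{Preliminaries}\label{pre}

Fix $T>0$, and let $\mathbb E_t$ be the conditional expectation onto $\Cl_t$. A process $x$ is adapted if $x(t)\in L^p(\Cl_t)$ for each $t$. The continuous adapted processes form the space $\CA p$. An operator is even or odd according as the automorphism $\Psi(v)\mapsto-\Psi(v)$ fixes it or changes its sign. If $v$ vanishes on $[0,t]$, then $\Psi(v)$ commutes with the even elements of $\Cl_t$ and anticommutes with the odd ones. We put
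\[
\Psi_t(v):=\Psi(v\mathbf 1_{[0,t]})=\int_0^tv\,dW,\qquad\text{so that}\qquad \Psi_t(v)^2=\int_0^tv^2 .
\]

For an interval $I$, let $\mathcal H^2(I)$ be the adapted part of $L^2(I;L^2(\Cl))$. The integral is an isometry on this space. For $2<q<\infty$, let $\mathcal H^q(I)$ consist of those $Y\in\mathcal H^2(I)$ for which $\|Y\|_{\mathcal H^q(I)}:=\|\int_IY\,dW\|_q$ is finite.

\begin{lem}[{\cite[Theorems 4.1 and 4.6]{PX}}]\label{BG}
Let $2\le q<\infty$ and $I=[s,t]$. Every $\xi\in L^q(\Cl_t)$ equals $\mathbb E_s\xi+\int_IY\,dW$ for a unique $Y\in\mathcal H^q(I)$, and
\[
\|Y\|_{\mathcal H^q(I)}\simeq_q\max\Big\{\Big\|\Big(\int_IY^*Y\Big)^{1/2}\Big\|_q,\ \Big\|\Big(\int_IYY^*\Big)^{1/2}\Big\|_q\Big\}.
\]
\end{lem}

Call a process elementary if it is a $\Cl$-valued adapted step function. Every polynomial in the variables $W(t)$, $t\le T$, is a constant plus the integral of an elementary process. These polynomials are dense in $L^q(\Cl_T)$ for $1\le q<\infty$. In particular, $t\mapsto\mathbb E_t\xi$ is continuous in $L^q(\Cl)$ for $\xi\in L^q(\Cl_T)$.

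\begin{defn}\label{integral}
Let $1<p<2$. We write $g\in\mathcal H^p(0,T)$ if there are elementary processes $g_n\to g$ in $L^2(0,T;L^p(\Cl))$ such that $\int_0^Tg_n\,dW$ converges in $L^p(\Cl)$. If $X$ is the limit, we set $\int_0^tg\,dW:=\mathbb E_tX$.
\end{defn}

This is the usual Hardy space and integral; see \cite{PX} and \cite[Lemma 2.1]{WW}. For every elementary $Y$ we have
\begin{equation}\label{pairing}
m\Big(\Big(\int_0^TY\,dW\Big)^*\int_0^Tg\,dW\Big)=\int_0^Tm(Y^*g)\,dt .
\end{equation}
So the integral depends neither on the approximation nor on $p$. One may equally take $g_n\in\mathcal H^2(0,T)$ in Definition \ref{integral}.

\begin{defn}
An $L^p$-solution of \eqref{state} is a process $x\in\CA p$ such that $f(\re x)\in\mathcal H^p(0,T)$ and the integrated equation holds for all $t$. The same convention applies to other forward equations. An $L^q$-solution of \eqref{back}, for $q\ge2$, is a pair $(y,Y)\in\CA q\times\mathcal H^q(0,T)$ satisfying the integrated equation in $L^2(\Cl)$.
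\end{defn}

\begin{lem}[\cite{PS,CMPS}]\label{Lip}
Let $f$ be Lipschitz and $1<p<\infty$. For self-adjoint $x,x'\in L^p(\Cl)$,
\[
\|f(x)-f(x')\|_p\le C_p\operatorname{Lip}(f)\|x-x'\|_p .
\]
\end{lem}

If $1<p<2$ and $x-x'\in L^2(\Cl)$, the inequality also holds with the exponent $2$. To see this, approximate $x$ in $L^p$ and $x'-x$ in $L^2$ by bounded self-adjoint operators, and use the lower semicontinuity of $\|\cdot\|_2$ on $L^p(\Cl)$.

\begin{lem}\label{factor}
Each bounded interval $D\subset\mathbb R^+$ of positive length carries a $\mathrm{II}_1$ factor $\mathcal R(D)\subset\Cl_{\sup D}$ of even elements, which commutes with $\Psi(v)$ whenever $v$ vanishes on $D$. The factors of countably many non-overlapping intervals commute, are independent under $m$, and generate a $\mathrm{II}_1$ factor.
\end{lem}

\begin{proof}
Split a real orthonormal basis of $L^2(D)$ into triples $(v_1,v_2,v_3)$. The anticommuting self-adjoint unitaries $i\Psi(v_1)\Psi(v_2)$ and $i\Psi(v_2)\Psi(v_3)$ generate a copy of $M_2(\mathbb C)$, and orthogonal triples give commuting copies. Countably infinitely many such copies generate a $C^*$-algebra with a unique tracial state, the product trace. Its weak closure in $\Cl$ is therefore a $\mathrm{II}_1$ factor.
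\end{proof}

\section{The Uniqueness Threshold for the State Equation}\label{forward}

This section determines when \eqref{state} is uniquely solvable. The positive part reduces to the $L^2$-theory.

\begin{thm}\label{positive}
Let $1<p\le2$, $0\le\theta\le p/2$ and $f\in\mathcal F_\theta$. For every $u\in\CA p$, equation \eqref{state} has exactly one $L^p$-solution.
\end{thm}

\begin{proof}
Put $U(t)=\int_0^tu$. If $x\in\CA p$, then $f(\re x)$ is continuous in $L^p$ by Lemma \ref{Lip}. Since $2\theta\le p$, we also have $\|f(\re x)\|_2^2\le C(1+\|x\|_p^p)$. Thus $f(\re x)$ is bounded and weakly continuous in $L^2$, and belongs to $\mathcal H^2(0,T)$. It follows that $x$ is an $L^p$-solution if and only if $x-U$ is a fixed point in $\CA2$ of
\[
\mathcal T(z)(t)=\int_0^tf(\re(U+z))\,dW .
\]
The isometry and the observation after Lemma \ref{Lip} give $\|\mathcal T(z)(t)-\mathcal T(z')(t)\|_2^2\le C\int_0^t\|z-z'\|_2^2$. Hence a power of $\mathcal T$ is a contraction.
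\end{proof}

The converse uses an auxiliary result on matrices. Fix smooth functions $\eta,\chi,\delta,\omega$ on $[0,1]$, each constant near $0$ and near $1$, such that
\begin{align*}
&0\le\eta\le1,&&\eta(0)=0,&&\eta=1\ \text{on }[\tfrac12,1],\\
&0\le\chi\le1,&&\chi(1)=0,&&\chi=1\ \text{on }[0,\tfrac12],\\
&0\le\delta\le\tfrac14,&&\delta(\tfrac38)=0,&&\delta=\tfrac14\ \text{outside }[\tfrac14,\tfrac12],\\
&0\le\omega\le\tfrac\pi2,&&\omega(0)=\omega(1)=0,&&\omega=\tfrac\pi2\ \text{on }[\tfrac14,\tfrac12].
\end{align*}
Fix also a smooth even function $\phi$ on $\mathbb R$ with $0\le\phi\le\frac1{40}$ and $\phi(0)>0$, vanishing outside $(-\frac18,\frac18)$. Then $\kappa:=\phi\circ\delta$ is nonzero and is supported in $[\frac14,\frac12]$.

\begin{lem}\label{switch}
For $c\ge2$ and $s\in[0,1]$, let
\[
M_c(s)=\delta(s)I+c\begin{pmatrix}\cos\omega(s)&\sin\omega(s)\\ \sin\omega(s)&-\cos\omega(s)\end{pmatrix}.
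\]
\begin{enumerate}
\item[\rm(i)] $M_c(0)=M_c(1)=\diag(c+\frac14,-c+\frac14)$.
\item[\rm(ii)] The eigenvalues of $|M_c(s)|$ are $c\pm\delta(s)$, so $\phi(|M_c(s)|-cI)=\kappa(s)I$.
\item[\rm(iii)] Each eigenvalue $\mu$ of $M_c(s)+\diag(1,0)$ satisfies $\frac14\le\big||\mu|-c\big|\le\frac54$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (i) is immediate. Part (ii) holds because $M_c$ has eigenvalues $\delta\pm c$ and $\phi$ is even. The eigenvalues in (iii) are $\delta+\frac12\pm(c+\epsilon)$, where
\[
\epsilon=\big(c^2+c\cos\omega+\tfrac14\big)^{1/2}-c\in[0,\tfrac12].
\]
So $|\mu|-c$ is either $\epsilon+\delta+\frac12\in[\frac12,\frac54]$ or $\epsilon-\delta-\frac12\ge-\frac34$. The latter number is at most $-\frac14$. Indeed, either $\delta=\frac14$, or else $\omega=\frac\pi2$ and $\epsilon\le\frac1{8c}$.
\end{proof}

\begin{thm}\label{main}
Let $\frac12<\theta\le1$. There are a function $f$ and a control $u$ with the following properties.
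\begin{enumerate}
\item[\rm(i)] $f$ is smooth and even, $0\le f(\lambda)\le|\lambda|^\theta$, and $f^{(n)}$ is bounded for each $n\ge1$. Moreover, $f'$ is the Fourier transform of an integrable function, so $f$ is operator Lipschitz.
\item[\rm(ii)] $u(t)$ is a self-adjoint element of $\Cl_t$ for each $t$, and $u\in C^\infty([0,T];L^p(\Cl))$ for all $1<p<2\theta$.
\item[\rm(iii)] There is a continuum of self-adjoint processes, pairwise different at every $t>0$, each of which is an $L^p$-solution of \eqref{state} for all $1<p<2\theta$.
\end{enumerate}
\end{thm}

\begin{proof}
We may assume $T\le1$. Indeed, the control and the integrands constructed below vanish near the final time, so the solutions can be continued as constants. Throughout, $p$ is any number in $(1,2\theta)$. The proof has seven steps.

\medskip
{\bf Step 1. Times and projections.} Put $t_k=T/k$, and call $J_k=[t_{k+1},t_k]$ stage $k$. Note that stage $k+1$ comes before stage $k$. Divide $J_k$ into $4^k+2k+3$ slots of equal length $\Delta_k$. In the order of time, these are one \emph{idle} slot $D_k$, then $2k+1$ \emph{raising} slots, then $4^k$ \emph{writing} slots $I_{k,j}$, and finally one \emph{turning} slot. In a slot beginning at $t'$, we use the local time $s=(t-t')/\Delta_k$.

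Let $\mathcal N_k$ be the factor generated by the $\mathcal R(D_i)$ with $i\ge k$. It is contained in $\Cl_{\sup D_k}$. Put
\[
\tau_k=2^{-k(k-1)-1},\qquad \pi_k=1-\sum_{i\ge k}\tau_i>0 .
\]
Choose projections $P_i\in\mathcal R(D_i)$ of trace $\pi_i/\pi_{i+1}$. The projections $S_k=\prod_{i\ge k}P_i$ increase with $k$ and have trace $\pi_k$. Hence the projections $E_k=S_{k+1}-S_k\in\mathcal N_k$ are mutually orthogonal, and $m(E_k)=\tau_k=4^k\tau_{k+1}$.

Split $E_k=\sum_{l\ge1}E_k^l$ into projections of $\mathcal N_k$ with traces $2^{-l}\tau_k$. Since $\mathcal N_k$ is a $\mathrm{II}_1$ factor, it contains partial isometries $V^l_{k,j}$, $1\le j\le4^k$, with initial projection $E_{k+1}^l$ and with final projections adding up to $E_k^l$. Set $V_{k,j}=\sum_lV_{k,j}^l$. Then
\begin{equation}\label{V}
V_{k,j}^*V_{k,j}=E_{k+1},\qquad e_{k,j}:=V_{k,j}V_{k,j}^*,\qquad\sum_je_{k,j}=E_k .
\end{equation}
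These operators commute with every $\Psi(v)$ such that $v$ vanishes on the idle slots. Only such fields occur below. The index $l$ is not needed again until Step 7.

\medskip
{\bf Step 2. The function.} Define
\[
r_1=1,\qquad r_k=(k+1)^{-2}\|\kappa\|_{L^2(0,1)}\Delta_k^{1/2}\,r_{k+1},\qquad R_k=2r_k^{1/\theta},\qquad R_k^\pm=R_k\pm\frac{r_k}4 .
\]
Then $r_{k+1}\ge160r_k$, $R_{k+1}\ge160R_k$ and $R_k\ge2r_k$. From $\log_2(1/\Delta_k)=2k+O(\log k)$ we get $\log_2r_{k+1}=k^2/2+O(k\log k)$. Therefore, for each fixed $n\ge0$,
\begin{equation}\label{sum}
\sum_kR_{k+1}\Delta_k^{-n}\tau_k^{1/p}=\sum_k2^{(\frac1{2\theta}-\frac1p)k^2+O(k\log(k+1))}<\infty .
\end{equation}
Let
\begin{equation}\label{f}
f(\lambda)=\sum_{k\ge1}k^{-2}r_k\,\phi\Big(\frac{|\lambda|-R_k}{r_k}\Big).
\end{equation}
The terms have disjoint supports, which tend to infinity. On the $k$th support, $f(\lambda)\le r_k\le|\lambda|^\theta$. The derivatives of $f$ are bounded because $r_k\ge1$. The derivative of the $k$th term is $k^{-2}$ times a sum of two translated dilates of $\phi'$, and these have the same Fourier algebra norm as $\phi'$. This proves (i).

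The function $f$ vanishes on $[0,R_1-r_1/8]$ and on each gap $[R_k+r_k/8,\,R_{k+1}-r_{k+1}/8]$. In particular,
\begin{equation}\label{zero}
f(\lambda)=0\qquad\text{if}\quad \tfrac18r_k\le\big||\lambda|-R_k\big|\le\tfrac32r_k\quad\text{for some }k .
\end{equation}

\medskip
{\bf Step 3. The martingale parts.} Match the raising slots of stage $k$, in order, with the pairs $(\lambda_0,\lambda_1)$ of consecutive terms of the list
\[
0,\ R_1^-,\ R_1^+,\ \dots,\ R_k^-,\ R_k^+,\ R_{k+1}^- .
\]
Match the turning slot with $(\lambda_0,\lambda_1)=(R_{k+1}^-,R_k^+)$. In each of these slots, put $\lambda(s)=\lambda_0+(\lambda_1-\lambda_0)\eta(s)$.

For a raising slot, let $w(t)=f(\lambda(s))$ in the slot and $w=0$ elsewhere. Let $w_k$ be the sum of these functions over stage $k$. For a writing slot, let
\[
v_{k,j}(t)=(k+1)^{-2}r_{k+1}\kappa(s)\mathbf 1_{I_{k,j}}(t).
\]
Each $w$ and each $v_{k,j}$ is smooth and is supported in the first half of its slot. Also
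\begin{equation}\label{small}
\|v_{k,j}\|_{L^2}=r_k,\qquad\Big\|\sum_jv_{k,j}\Big\|_{L^2}\le\frac{r_{k+1}}{160}.
\end{equation}
Define
\begin{align*}
g_0(t)&=\sum_kw_k(t)E_k,& z_0(t)&=\sum_kE_k\Psi_t(w_k),\\
g(t)&=\sum_{k,j}v_{k,j}(t)(E_{k+1}+e_{k,j}),& z(t)&=\sum_{k,j}(E_{k+1}+e_{k,j})\Psi_t(v_{k,j}).
\end{align*}
In all four series, the contribution of stage $k$ is adapted and norm continuous, has operator norm at most $r_{k+1}$, and is supported under $E_k+E_{k+1}$. By \eqref{sum}, the series converge in $\CA p$. Thus $g_0,g\in\mathcal H^p(0,T)$ and
\begin{equation}\label{mart}
z_0(t)=\int_0^tg_0\,dW,\qquad z(t)=\int_0^tg\,dW .
\end{equation}

\medskip
{\bf Step 4. The state.} Put
\begin{equation}\label{Gamma}
\Gamma_k=\frac1{r_k}\sum_je_{k,j}\Psi(v_{k,j}),\qquad\Gamma_k'=\sum_jV_{k,j}\Gamma_{k+1}V_{k,j}^* .
\end{equation}
Both operators are odd and self-adjoint, commute with the $e_{k,j}$, and have square $E_k$. The operator $\Gamma_k'$ belongs to $\Cl_{\sup D_k}$, so it anticommutes with $\Gamma_k$. The operator $\Gamma_k$ belongs to $\Cl_t$ from the beginning of the turning slot of stage $k$ onwards.

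Set $x(0)=0$ and $x(t_k)=-\sum_{i\ge k}R_i^+\Gamma_i$. We pass from $x(t_{k+1})$ to $x(t_k)$ slot by slot. In the idle slot $x$ is constant. In each other slot, only the diagonal block displayed below changes.

\emph{Raising slot.} Let $\psi=\chi(s)\Psi_t(w)$, and let $\sigma$ be the scalar $\psi^2$. Put
\begin{equation}\label{raise}
x(t)E_k=(\lambda(s)^2-\sigma)^{1/2}\,\Gamma_k'+E_k\psi .
\end{equation}
If $(\lambda_0,\lambda_1)=(R_i^-,R_i^+)$, then $\sigma\le(r_i/40)^2\le\lambda(s)^2/2$. For the other pairs, $w=0$ and the square root is just $\lambda(s)$. Since $\psi=0$ at both ends of the slot, the block moves from $\lambda_0\Gamma_k'$ to $\lambda_1\Gamma_k'$. After the last raising slot it equals $R_{k+1}^-\Gamma_k'$.

\emph{Writing slot $I_{k,j}$.} Write $V=V_{k,j}$, $G=E_{k+1}+e_{k,j}$ and $r=r_{k+1}$. Identify a matrix $(c_{il})\in M_2(\mathbb C)$ with
\[
c_{11}E_{k+1}+c_{12}V^*+c_{21}V+c_{22}e_{k,j}\in G\Cl G .
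\]
The odd self-adjoint operator $\Gamma=\Gamma_{k+1}+V\Gamma_{k+1}V^*$ commutes with these matrices, and $\Gamma^2=G$. Let $M=M_c(s)$ with $c=R_{k+1}/r$. Let $\psi=\chi(s)\Psi_t(v_{k,j})/r$ and $\sigma=\psi^2\le160^{-2}$. Put
\begin{equation}\label{write}
x(t)G=-rM(1-\sigma M^{-2})^{1/2}\,\Gamma+rG\psi .
\end{equation}
By Lemma \ref{switch}(i), this equals $-R_{k+1}^+\Gamma_{k+1}+R_{k+1}^-e_{k,j}\Gamma_k'$ at both ends of the slot, in agreement with the preceding value.

\emph{Turning slot.} Put
\begin{equation}\label{turn}
x(t)E_k=\lambda(s)\Big\{\cos\frac{\pi\eta(s)}2\,\Gamma_k'-\sin\frac{\pi\eta(s)}2\,\Gamma_k\Big\}.
\end{equation}
This block moves from $R_{k+1}^-\Gamma_k'$ to $-R_k^+\Gamma_k$, so we arrive at $x(t_k)$.

The process $x$ is self-adjoint and adapted. On $J_k$, the difference $x(t)-x(t_{k+1})$ is norm continuous, is bounded by $CR_{k+1}$, and is supported under $E_k+E_{k+1}$. Hence $x\in\CA p$ by \eqref{sum}.

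\medskip
{\bf Step 5. The diffusion terms.} We claim that, for all $t$,
\begin{equation}\label{key}
f(x(t))=g_0(t)+g(t),\qquad f(x(t)-z(t))=g_0(t).
\end{equation}
This is clear for $t=0$. Let $t\in J_k$. Both $x(t)$ and $z(t)$ are supported under $\sum_{i\ge k}E_i$, and both commute with the projections in the following list. So we can check \eqref{key} on each block. We use the fact that a self-adjoint perturbation of norm $\epsilon$ moves the spectrum by at most $\epsilon$.

(a) \emph{The block $E_i$ with $i>k$, except for $i=k+1$ in a writing slot.} Here $xE_i=-R_i^+\Gamma_i$ and
\[
zE_i=r_i\Gamma_i+E_i\Psi_t\Big(\sum_jv_{i-1,j}\Big).
\]
By \eqref{small}, $(x-z)E_i$ is within $r_i/160$ of $-(R_i+\frac54r_i)\Gamma_i$. By \eqref{zero}, $f$ vanishes on both $xE_i$ and $(x-z)E_i$.

(b) \emph{The block $E_k$ in the idle slot or a raising slot.} Here $zE_k=0$. In the idle slot $xE_k=0$. In a raising slot $\psi$ anticommutes with $\Gamma_k'$, so $(xE_k)^2=\lambda(s)^2E_k$. Since $f$ is even, $f(xE_k)=w_k(t)E_k$.

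(c) \emph{The block $e_{k,j'}$ in the slot $I_{k,j}$, where $j'\ne j$.} The block of $x$ has modulus $R_{k+1}^-$, and that of $z$ has norm at most $r_k\le r_{k+1}/160$. By \eqref{zero}, $f$ vanishes on the blocks of $x$ and of $x-z$.

(d) \emph{The block $G$ in the slot $I_{k,j}$.} The field $\psi$ commutes with the matrices and anticommutes with $\Gamma$. Thus \eqref{write} gives $(xG)^2=r^2(M^2-\sigma)+r^2\sigma=r^2M^2$. By Lemma \ref{switch}(ii),
\[
f(xG)=f(r|M|)=(k+1)^{-2}r\kappa(s)G=v_{k,j}(t)G .
\]
On the other hand, by \eqref{small},
\[
\|zG-r\Gamma_{k+1}\|_\infty\le\frac r{160},\qquad\|\psi\|_\infty\le\frac1{160},\qquad\|M(1-\sigma M^{-2})^{1/2}-M\|_\infty\le\sigma .
\]
Since $\Gamma_{k+1}=\diag(1,0)\Gamma$, it follows that
\[
\big\|(x-z)G+r\big(M+\diag(1,0)\big)\Gamma\big\|_\infty\le\frac{3r}{160}<\frac r8 .
\]
The self-adjoint operator $(M+\diag(1,0))\Gamma$ has modulus $|M+\diag(1,0)|$. By Lemma \ref{switch}(iii), each spectral value $\mu$ of $(x-z)G$ in $G\Cl G$ satisfies $r/8\le\big||\mu|-R_{k+1}\big|\le11r/8$. So $f((x-z)G)=0$.

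(e) \emph{The block $E_k$ in the turning slot.} Here $zE_k=r_k\Gamma_k$. Since $\Gamma_k$ and $\Gamma_k'$ anticommute, $xE_k$ has modulus $\lambda(s)$, and $(x-z)E_k$ has a scalar modulus in $[\lambda(s),\lambda(s)+r_k]$. Both lie in $[R_k^+,R_{k+1}^-+r_k]$, where $f=0$.

This proves \eqref{key}.

\medskip
{\bf Step 6. The control.} Put $U=x-z_0-z$. If $v$ is supported in the first half of a slot, then $(\chi(s)-1)\Psi_t(v)=(\chi(s)-1)\Psi(v)$ throughout that slot. Hence, up to an additive constant in each slot, $U(t)$ equals
\[
\begin{cases}
0&\text{in an idle slot},\\
(\lambda(s)^2-\sigma)^{1/2}\Gamma_k'+(\chi(s)-1)E_k\Psi(w)&\text{in a raising slot},\\
-rM(1-\sigma M^{-2})^{1/2}\Gamma+(\chi(s)-1)G\Psi(v_{k,j})&\text{in a writing slot},\\
\text{the right side of \eqref{turn}}&\text{in a turning slot}.
\end{cases}
\]
In a raising slot from $R_i^-$ to $R_i^+$ and in a writing slot we have, respectively,
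\[
\sigma=i^{-4}r_i^2\Delta_k\,\chi(s)^2\int_0^s\phi\big(\tfrac\eta2-\tfrac14\big)^2,\qquad
\sigma=(k+1)^{-4}\Delta_k\,\chi(s)^2\int_0^s\kappa^2 .
\]
In the first case, $\lambda/R_i$ and $\sigma/R_i^2$ have $s$-derivatives of each order bounded independently of $i$ and $k$. In the second case, the same is true of $M/c$, $M^{-1}$ and $\sigma$. The radicands $(\lambda^2-\sigma)/R_i^2$ and $1-\sigma M^{-2}$ are at least $\frac14$.

Thus $U$ is smooth in each slot and constant near its ends. Its derivative $u=U'$ is self-adjoint, and it is adapted because it is a left derivative. For $t\in J_k$, the operator $u^{(n)}(t)$ is supported under $E_k+E_{k+1}$, and
\begin{equation}\label{ubound}
\|u^{(n)}(t)\|_\infty\le C_nR_{k+1}\Delta_k^{-n-1}.
\end{equation}
By \eqref{sum}, $u$ and all its derivatives tend to $0$ in $L^p(\Cl)$ as $t\to0$. With $u(0)=0$, this proves (ii), and $U(t)=\int_0^tu$.

\medskip
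{\bf Step 7. The solutions.} By \eqref{mart} and \eqref{key}, both $x=U+z_0+z$ and $x-z=U+z_0$ solve \eqref{state}.

For $A\subset\mathbb N$, put $Q_A=\sum_k\sum_{l\in A}E_k^l$. This projection commutes with all $V_{k,j}$ and all fields used above, hence with $x(t)$ and $z(t)$. Since $Q_A(E_{k+1}+e_{k,j})\in\mathcal N_k$, the argument of Step 3 shows that $Q_Ag\in\mathcal H^p(0,T)$, with integral $Q_Az$. So the process
\[
x_A=x-Q_Az=(1-Q_A)x+Q_A(x-z)
\]
belongs to $\CA p$, and $f(x_A)=g_0+g-Q_Ag$. It therefore solves \eqref{state}. For $t>0$ and large $i$, the block $z(t)E_i$ is invertible in $E_i\Cl E_i$ by Step 5(a). Hence different sets $A$ give different operators $x_A(t)$.
\end{proof}

The example has a consequence that involves only bounded processes.

\begin{cor}\label{spike}
Let $\frac12<\theta\le1$, and let $f,u,x,z$ be as above. There are adapted controls $u_K,\tilde u_K\in C^\infty([0,T];\Cl)$, equal outside an interval of length at most $K^{-2}$, whose $L^2$-solutions $x_K,\tilde x_K$ are bounded in operator norm. For every $1<p<2\theta$, as $K\to\infty$,
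\[
u_K\to u,\quad\tilde u_K\to u\quad\text{in }C^\infty([0,T];L^p(\Cl)),\qquad x_K\to x,\quad\tilde x_K\to x-z\quad\text{in }\CA p .
\]
\end{cor}

\begin{proof}
Let $I$ be the union of the writing slots of stage $K$, and let $P=E_1+\dots+E_K$. Outside $I$, the projection $P$ commutes with $x$, $z$ and $u$. There we put
\[
x_K=Px,\qquad\tilde x_K=P(x-z),\qquad u_K=\tilde u_K=Pu .
\]
These processes are bounded and vanish before stage $K$. From then on, $P$ acts on $x,z,u,g_0,g$ as the projection $1-\sum_{i>K}E_i\in\Cl_{t_{K+1}}$ does. So the processes are adapted and satisfy the equation on each side of $I$.

On $I$, put
\[
x_K=R_{K+1}^-\Gamma_K',\qquad\tilde x_K=x_K-\sum_j(1-\chi_j(t))\,e_{K,j}\Psi(v_{K,j}),
\]
where $\chi_j$ is $1$ before $I_{K,j}$, is $\chi(s)$ on it, and is $0$ after it. Both paths are smooth and adapted, are constant near the ends of $I$, and have the required values there. As in Step 5(c), $f$ vanishes on both. We take their derivatives as the controls on $I$. These obey \eqref{ubound} with $k=K$ and are supported under $E_K$. The convergence now follows from \eqref{sum}.
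\end{proof}

\begin{rem}
For $p\ge2$, a spike variation on a set of measure $\varepsilon$ changes the state by $O(\varepsilon^{1/2})$ in $L^p(\Cl)$. This is the first estimate in the proof of \cite[Theorem 3.2]{WW}. Corollary \ref{spike} shows that, for $1<p<2\theta$, no bound tending to zero with $\varepsilon$ holds uniformly on $L^p$-bounded sets of controls. Moreover, the linear cost $\mathcal J(u)=\re m(\Gamma_1x(T))$ satisfies $\mathcal J(u_K)-\mathcal J(\tilde u_K)\to r_1\tau_1=\frac12$. So it has no continuous extension from bounded smooth controls to smooth $L^p$-controls.
\end{rem}

\begin{rem}
By Lemma \ref{Lip}, equation \eqref{state} satisfies the Lipschitz and growth condition (A1) of \cite{WW} when the controls range over a bounded subset of $L^p(\Cl)$. We do not claim that $x\mapsto f(\re x)$ has the Fr\'echet derivatives required by their condition (A3). The linear example in Theorem \ref{linthm} satisfies both conditions.
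\end{rem}

\section{The Solutions to Linear Backward and Forward Equations}\label{linear}

We now turn to \eqref{back}. Suppose that $a,b:[0,T]\to\Cl$ are adapted and norm continuous. Then the generator is Lipschitz on every $L^q(\Cl)$. For $\xi\in L^2(\Cl_T)$ there is a unique $L^2$-solution, on $[0,T]$ and on each interval $[t,T]$ \cite[Theorem 4.1]{WW}. For $q>2$, the only question is whether it is an $L^q$-solution.

For $0<\alpha<1$, let $C^\alpha_{\mathbb A}$ be the set of adapted maps $[0,T]\to\Cl$ that are $\alpha$-H\"older continuous in operator norm.

\begin{lem}\label{young}
Let $2<q<\infty$, $a\in C^\alpha_{\mathbb A}$ and $b\in C^\beta_{\mathbb A}$, where $\alpha+\beta>\frac12-\frac1q$. There is a constant $C$ such that, for all intervals $I\subset[0,T]$ and all $Y\in\mathcal H^q(I)$,
\[
\Big\|\int_IaYb\,dt\Big\|_q\le C|I|^{1/2}\|Y\|_{\mathcal H^q(I)} .
\]
\end{lem}

\begin{proof}
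Let $A,B:I\to\Cl$ be piecewise continuous, with supremum norms $\|A\|$ and $\|B\|$. Suppose that $B$ is constant on each of $N$ equal subintervals $I_j$. Put $S_j=\int_{I_j}Y^*Y\,dt$. The operator Cauchy--Schwarz inequality gives $|\int_{I_j}AY\,dt|^2\le|I_j|\,\|A\|^2S_j$. By the triangle and H\"older inequalities,
\[
\Big\|\int_IAYB\,dt\Big\|_q\le\|A\|\|B\|\Big(\frac{|I|}N\Big)^{1/2}N^{1-1/q}\Big(\sum_jm(S_j^{q/2})\Big)^{1/q}.
\]
Since $q\ge2$ and the $S_j$ are positive, $\sum_jm(S_j^{q/2})\le m((\sum_jS_j)^{q/2})$; see \cite{FK}. Lemma \ref{BG} now yields
\begin{equation}\label{step}
\Big\|\int_IAYB\,dt\Big\|_q\le C_q\|A\|\|B\|\,|I|^{1/2}N^{1/2-1/q}\|Y\|_{\mathcal H^q(I)} .
\end{equation}
If $A$, instead of $B$, is constant on each $I_j$, we take adjoints and use $\int_{I_j}YY^*\,dt$. This gives \eqref{step} again.

Let $a_n,b_n$ be the step functions given by the left endpoint values of $a,b$ on $2^n$ equal subintervals of $I$. Put $X_n=\int_I(a-a_n)Y(b-b_n)\,dt$. Then $X_n\to0$ in $L^2(\Cl)$, and
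\begin{align*}
\int_IaYb\,dt&=\int_Ia_0Yb\,dt+\int_I(a-a_0)Yb_0\,dt+X_0,\\
X_n-X_{n+1}&=\int_I(a_{n+1}-a_n)Y(b-b_n)\,dt+\int_I(a-a_{n+1})Y(b_{n+1}-b_n)\,dt .
\end{align*}
Each of the four integrals on the right has a step function as one factor, so \eqref{step} applies to it. In particular,
\[
\|X_n-X_{n+1}\|_q\le C\,2^{-n(\alpha+\beta-1/2+1/q)}|I|^{1/2}\|Y\|_{\mathcal H^q(I)} .
\]
Summation over $n$ completes the proof.
\end{proof}

\begin{thm}\label{backthm}
Let $2<q<\infty$ and $\alpha,\beta\in(0,1)$.
\begin{enumerate}
\item[\rm(i)] If $\alpha+\beta>\frac12-\frac1q$, then \eqref{back} has a unique $L^q$-solution for all $a\in C^\alpha_{\mathbb A}$, $b\in C^\beta_{\mathbb A}$ and $\xi\in L^q(\Cl_T)$. It satisfies $\sup_t\|y(t)\|_q+\|Y\|_{\mathcal H^q(0,T)}\le C\|\xi\|_q$, with $C$ independent of $\xi$.
\item[\rm(ii)] If $\alpha+\beta\le\frac12-\frac1q$, there are $a\in C^\alpha_{\mathbb A}$, $b\in C^\beta_{\mathbb A}$ and $\xi\in L^q(\Cl_T)$ whose $L^2$-solution has $y(T/2)\notin L^q(\Cl)$. If the inequality is strict, $\xi$ can be taken bounded.
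\item[\rm(iii)] There are an adapted norm-continuous $a$ and a bounded $\xi$ such that, with $b=a^*$, the value $y(T/2)$ belongs to no $L^r(\Cl)$ with $r>2$.
\end{enumerate}
\end{thm}

\begin{proof}
{\bf Step 1.} We prove (i). Let $I=[s,t]$ and $\xi\in L^q(\Cl_t)$. By Lemmas \ref{BG} and \ref{young}, the relation
\[
\int_I\widetilde Y\,dW=(\mathrm{id}-\mathbb E_s)\Big(\xi-\int_IaYb\,dr\Big)
\]
defines a map $Y\mapsto\widetilde Y$ on $\mathcal H^q(I)$ with Lipschitz constant at most $2C|I|^{1/2}$. When this number is at most $\frac12$, the map has a fixed point $Y$, of norm at most $4\|\xi\|_q$. Put
\[
y(t')=\mathbb E_s\Big(\xi-\int_IaYb\,dr\Big)+\int_s^{t'}aYb\,dr+\int_s^{t'}Y\,dW,\qquad t'\in I .
\]
This process is adapted, and $y(t)=\xi$. By Lemma \ref{young} it is continuous in $L^q(\Cl)$, with norm at most $C'\|\xi\|_q$. Finitely many such intervals cover $[0,T]$. Uniqueness follows from uniqueness in $L^2(\Cl)$.

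\medskip
{\bf Step 2.} We construct a family of explicit solutions. Let $\mathcal N=\mathcal R([0,T/2])$. Take projections $P_k\in\mathcal N$, not necessarily orthogonal, and positive numbers $A_k,\varepsilon_k,\varepsilon_k'$, for $k\ge1$, such that
\[
\sum_k2^km(P_k)\le1,\qquad\sum_kA_k^2\,2^km(P_k)<\infty,\qquad\sum_k(\varepsilon_k+\varepsilon_k')<\infty .
\]
By the first condition, $\mathcal N$ contains partial isometries $U_{k,j}$, $1\le j\le2^k$, with initial projections $P_k$ and with final projections $Q_{k,j}$ that are orthogonal for different pairs $(k,j)$.

Divide $[T/2,T]$ into $2^k$ intervals $L_{k,j}$ of length $\ell_k=2^{-k-1}T$. Let $h_{k,j}$ be the tent function of height one on $L_{k,j}$. Define
\[
B_k(t)=\sum_jh_{k,j}(t)U_{k,j},\qquad a=\sum_k\varepsilon_kB_k^*,\qquad b=\sum_k\varepsilon_k'B_k .
\]
The coefficients $a,b$ are norm continuous and $\mathcal N$-valued, and they vanish on $[0,T/2]$. So they are adapted. We have $\|B_k(t)-B_k(t')\|_\infty\le\min\{2,\,2^{k+2}|t-t'|/T\}$. Splitting the sums where $2^k|t-t'|\approx T$ gives
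\begin{equation}\label{holder}
a\in C^\alpha_{\mathbb A},\quad b\in C^\beta_{\mathbb A}\qquad\text{if}\quad\varepsilon_k=2^{-k\alpha},\quad\varepsilon_k'=2^{-k\beta}.
\end{equation}

On $[T/2,T]$, put
\[
Y(t)=\sum_{k,j}A_k\ell_k^{-1/2}\mathbf 1_{L_{k,j}}(t)Q_{k,j},\qquad\xi=\int_{T/2}^TY\,dW=\sum_{k,j}A_kQ_{k,j}\,\ell_k^{-1/2}\Psi(\mathbf 1_{L_{k,j}}).
\]
By the second condition, $Y\in\mathcal H^2(T/2,T)$. The operators $\ell_k^{-1/2}\Psi(\mathbf 1_{L_{k,j}})$ are unitary and commute with $\mathcal N$. Hence
\begin{equation}\label{xi}
|\xi|=\sum_{k,j}A_kQ_{k,j},\qquad\|\xi\|_q^q=\sum_kA_k^q\,2^km(P_k).
\end{equation}
Since $aYb$ takes its values in $L^2(\Cl_{T/2})$, the process $y(t)=\int_{T/2}^tY\,dW-\int_t^TaYb\,dr$ is adapted on $[T/2,T]$. So $(y,Y)$ is the $L^2$-solution on this interval. A product $U_{k',j'}^*Q_{k,j}U_{k'',j''}$ equals $P_k$ if the three pairs of indices agree, and is zero otherwise. Using $\int h_{k,j}^2=\ell_k/3$, we obtain
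\begin{equation}\label{out}
y(T/2)=-c_T\sum_k\varepsilon_k\varepsilon_k'A_k2^{k/2}P_k,\qquad c_T=\frac13\sqrt{\frac T2}.
\end{equation}
The terms of this sum are positive operators. Thus any partial sum gives a lower bound for its norm.

\medskip
{\bf Step 3.} We choose the parameters. First let $A_k=1$ and $m(P_k)=2^{-k}/(k(k+1))$. Then $\|\xi\|_\infty\le1$, and for every $k$ and every $r>2$,
\[
\|y(T/2)\|_r\ge c_T\,\varepsilon_k\varepsilon_k'\,2^{k(1/2-1/r)}(k(k+1))^{-1/r}.
\]
The choice $\varepsilon_k=\varepsilon_k'=k^{-2}$ proves (iii). The choice \eqref{holder} proves (ii) when the inequality is strict.

It remains to treat $\alpha+\beta=\frac12-\frac1q$. We again use \eqref{holder}. For $i\ge0$, take a projection $\Pi_i\in\mathcal N$ of trace $\mu_i=2^{-2^{i+1}-i-1}$. For $2^i\le k<2^{i+1}$, put
\[
P_k=\Pi_i,\qquad A_k=(i+1)2^{-i}(2^k\mu_i)^{-1/q}.
\]
Then $\sum_k2^km(P_k)\le\sum_i2^{-i-1}=1$, and
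\[
\sum_kA_k^q\,2^km(P_k)=\sum_i(i+1)^q2^{i(1-q)}<\infty .
\]
By H\"older's inequality the conditions of Step 2 hold, and $\xi\in L^q(\Cl_T)$ by \eqref{xi}. The terms of the sum in \eqref{out} with $2^i\le k<2^{i+1}$ add up to $(i+1)\mu_i^{-1/q}\Pi_i$. Hence $\|y(T/2)\|_q\ge c_T(i+1)$ for every $i$.
\end{proof}

The equation dual to \eqref{back} has the form
\begin{equation}\label{lin}
dx(t)=a(t)x(t)b(t)\,dW(t),\qquad x(0)=0 .
\end{equation}
For this equation uniqueness can fail without any control.

\begin{thm}\label{linthm}
Let $1<p<2$ and $\alpha,\beta\in(0,1)$.
\begin{enumerate}
\item[\rm(i)] If $\alpha+\beta>\frac1p-\frac12$, then zero is the only $L^p$-solution of \eqref{lin}, for all $a\in C^\alpha_{\mathbb A}$ and $b\in C^\beta_{\mathbb A}$.
\item[\rm(ii)] If $\alpha+\beta<\frac1p-\frac12$, then \eqref{lin} has a nonzero $L^p$-solution for some $a\in C^\alpha_{\mathbb A}$ and $b\in C^\beta_{\mathbb A}$.
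\end{enumerate}
\end{thm}

\begin{proof}
(i) Let $q$ be the exponent conjugate to $p$, and let $x$ be a solution. Suppose that $x(s)=0$, and let $I=[s,t]$. Since $x$ is a martingale, \eqref{pairing} gives, for elementary $Y$,
\[
m\Big(\Big(\int_IY\,dW\Big)^*x(t)\Big)=\int_Im\big((a^*Yb^*)^*(r)\,x(r)\big)\,dr=m\Big(\Big(\int_Ia^*Yb^*\,dr\Big)^*x(t)\Big).
\]
The integrals $\int_IY\,dW$ are dense in $(\mathrm{id}-\mathbb E_s)L^q(\Cl_t)$, and $\mathbb E_sx(t)=0$. By duality and Lemma \ref{young}, $\|x(t)\|_p\le2C|I|^{1/2}\|x(t)\|_p$. So $x$ vanishes on an interval of fixed length after $s$, and by iteration on $[0,T]$.

(ii) We may assume $T\le1$, since $a$ and $b$ can be continued by zero. Keep the slots and the operators \eqref{V} from the proof of Theorem \ref{main}, but now define
\[
r_1=1,\qquad r_k=\|\kappa^2\|_{L^2(0,1)}\Delta_k^{\alpha+\beta+1/2}r_{k+1},\qquad v_{k,j}(t)=\Delta_k^{\alpha+\beta}r_{k+1}\kappa(s)^2\mathbf 1_{I_{k,j}}(t).
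\]
Again $\|v_{k,j}\|_{L^2}=r_k$, so the operators $\Gamma_k$ defined by \eqref{Gamma} satisfy $\Gamma_k^2=E_k$. This time $\log_2r_{k+1}=(\alpha+\beta+\frac12)k^2+O(k\log k)$, and therefore $\sum_kr_{k+1}\tau_k^{1/p}<\infty$. As in Step 3 of that proof,
\[
x(t)=\sum_{k,j}e_{k,j}\Psi_t(v_{k,j})
\]
is a nonzero element of $\CA p$, with integrand $\sum_{k,j}v_{k,j}e_{k,j}\in\mathcal H^p(0,T)$. On $I_{k,j}$, put
\[
a(t)=\Delta_k^\alpha\kappa(s)V_{k,j}\Gamma_{k+1},\qquad b(t)=\Delta_k^\beta\kappa(s)V_{k,j}^* ,
\]
and put $a=b=0$ elsewhere. These maps are adapted and vanish at the ends of each slot. Their H\"older seminorms on the slots are uniformly bounded. Hence $a\in C^\alpha_{\mathbb A}$ and $b\in C^\beta_{\mathbb A}$. For $t\in I_{k,j}$ we have $E_{k+1}x(t)=r_{k+1}\Gamma_{k+1}$, so $a(t)x(t)b(t)=v_{k,j}(t)e_{k,j}$. Thus $x$ solves \eqref{lin}.
\end{proof}

\begin{rem}
The coefficient of \eqref{lin} is a bounded linear map of $x$, and so satisfies conditions (A1) and (A3) of \cite{WW}. By Theorem \ref{linthm}(ii), the uniqueness assertion of \cite[Lemma 3.1]{WW} does not extend to any $1<p<2$. By Theorem \ref{backthm}(iii), the existence assertion of \cite[Theorem 4.1]{WW} does not extend to any exponent larger than $2$. We have not decided uniqueness for \eqref{lin} when $\alpha+\beta=\frac1p-\frac12$.
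\end{rem}

\begin{thebibliography}{99}
\bibitem{BSW1} C. Barnett, R. F. Streater, I. F. Wilde, The It\^o--Clifford integral, J. Funct. Anal. 48 (1982), 172--212.
\bibitem{BSW2} C. Barnett, R. F. Streater, I. F. Wilde, The It\^o--Clifford integral II. Stochastic differential equations, J. London Math. Soc. (2) 27 (1983), 373--384.
\bibitem{BDHPS} Ph. Briand, B. Delyon, Y. Hu, E. Pardoux, L. Stoica, $L^p$ solutions of backward stochastic differential equations, Stochastic Process. Appl. 108 (2003), 109--129.
\bibitem{CMPS} M. Caspers, S. Montgomery-Smith, D. Potapov, F. Sukochev, The best constants for operator Lipschitz functions on Schatten classes, J. Funct. Anal. 267 (2014), 3557--3579.
\bibitem{Da} A. M. Davie, Differential equations driven by rough paths: an approach via discrete approximation, arXiv:0710.0772.
\bibitem{Di} S. Dirksen, Noncommutative stochastic integration through decoupling, J. Math. Anal. Appl. 370 (2010), 200--223.
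\bibitem{FK} T. Fack, H. Kosaki, Generalized $s$-numbers of $\tau$-measurable operators, Pacific J. Math. 123 (1986), 269--300.
\bibitem{HV} T. Hyt\"onen, M. Veraar, $R$-boundedness of smooth operator-valued functions, Integral Equations Operator Theory 63 (2009), 373--402.
\bibitem{JKN} D. A. Jekel, T. A. Kemp, E. A. Nikitopoulos, Noncommutative $L^p$-integrators and stochastic differential equations in $L^p$, arXiv:2609.23948.
\bibitem{JWW} G. Jing, P. Wang, S. Wang, $L^p$-solutions of QSDE driven by Fermion fields with nonlocal conditions under non-Lipschitz coefficients, arXiv:2403.15695.
\bibitem{JLX} M. Junge, C. Le Merdy, Q. Xu, $H^\infty$ functional calculus and square functions on noncommutative $L^p$-spaces, Ast\'erisque 305 (2006).
\bibitem{PX} G. Pisier, Q. Xu, Non-commutative martingale inequalities, Comm. Math. Phys. 189 (1997), 667--698.
\bibitem{PS} D. Potapov, F. Sukochev, Operator-Lipschitz functions in Schatten--von Neumann classes, Acta Math. 207 (2011), 375--389.
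\bibitem{RS} J. Rosi\'nski, Z. Suchanecki, On the space of vector-valued functions integrable with respect to the white noise, Colloq. Math. 43 (1980), 183--201.
\bibitem{WW} P. Wang, S. Wang, Optimal control of quantum system in fermion fields: Pontryagin-type maximum principle (I), arXiv:2406.08153.
\bibitem{Y} L. C. Young, An inequality of the H\"older type, connected with Stieltjes integration, Acta Math. 67 (1936), 251--282.
\end{thebibliography}
\end{document}
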